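# Sharp detectability thresholds for co-regularized spectral clustering in multi-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Co-regularized spectral clustering estimates a consensus community structure by coupling the eigenspaces of the layers of a network through a penalty. A vanishing penalty gives late fusion and an infinite penalty gives early fusion. We ask whether any weight in between does better than both. In a multi-layer stochastic blockmodel whose layers carry noisy copies of a consensus partition, we show that the nonconvex objective has an explicit finite-dimensional limit. For exchangeable layers we obtain the sharp detectability threshold of its global optimizer, for every weight and every fixed number of communities. For two communities we also obtain its limiting accuracy. If the layers share one partition, every finite weight has a worse threshold than averaging. Otherwise exactly one weight attains the Kesten–Stigum threshold of the joint problem, and it beats both early and late fusion. For heterogeneous layers we find the best accuracy over all tunings and a tuning that attains it.

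## 1. Introduction

A multi-layer network records several relations among one set of nodes. The communities of the different layers are often similar without being identical, and one wants the consensus partition from which they deviate. Early fusion averages the layers and then computes an eigenspace. Late fusion computes an eigenspace in each layer and then averages. Intermediate fusion estimates the layer eigenspaces and the consensus jointly.

A widely used intermediate method is the co-regularized spectral clustering of Kumar, Rai and Daumé [9]. Paul and Chen [13] studied the consistency of its global optimizer when all layers share one partition and the penalty weight is large. Chen, Liu and Ma [5] introduced a blockmodel with layer-specific perturbations of the partition and used co-regularization as a numerical baseline. The two extremes are better understood. Detectability after layer aggregation was studied in [14], and Baharav et al. [1] compared early and late fusion for rectangular matrices with shared singular vectors.

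The limits of the inference problem have been found recently. For two communities, the information-theoretic threshold is due to Yang, Lin and Sen [15] for growing degrees, and to Gong, Huang and Li [8] for bounded degrees. The latter authors attain it by counting subgraphs. Yang, Sen and Lu [16] attain it in the rank-one Gaussian model with a matrix obtained by linearizing message passing, and they leave the extension to graphs open. Du, Hu and Lepsveridze [6] treat two Gaussian views. All of these algorithms were designed for the purpose.

These results do not say what the co-regularization weight accomplishes. Does intermediate fusion ever detect communities that both extremes miss? If so, which weight does it, and how close does it come to the limit?

In this article we answer these questions for any fixed numbers of layers and communities, with degrees as small as polylogarithmic. To our knowledge, this is the first determination of the detectability threshold of co-regularization. It shows that the method of [9], correctly tuned, reaches the threshold of [8, 15, 16], and that it does so on graphs with any number of communities. It also shows that, in this regime, the weights used in [5, 13] make the method asymptotically equivalent to early fusion.

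Our reduction to finite dimension uses the matrix concentration theory of [4], Lehner's formula [10], and Voiculescu's Fock space model of semicircular variables [12]. It is related to the convergence of matrix ranges in [7] and to the treatment of spiked models in [2]. The reduced problem is still nonconvex, and much of the work lies in identifying its global maximizers.

Section 2 defines the methods and Section 3 the model. Section 4 states the results, Section 5 gives a numerical example, and Section 6 concludes. The proofs are in the Appendix.

## 2. Methods

A *frame* is a matrix with orthonormal columns. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\Sigma$ for the spectral, Frobenius and trace norms. The network has $n$ nodes, $k\ge2$ communities and $M\ge 2$ layers. Layer $m$ has adjacency matrix $A_m$ and expected degree $d_m$.

### 2.1 Co-regularized spectral clustering

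Given positive constants $w_m$ and $\gamma_m$, the method maximizes
$$
F_n=\sum_{m=1}^M w_m\Big\{d_m^{-1/2}\operatorname{tr}(U_m^TA_mU_m)+\gamma_m\|U_*^TU_m\|_F^2\Big\}\tag{2.1}
$$
over $n\times k$ frames $U_1,\dots,U_M,U_*$. The consensus estimate $\hat U_*$ is taken from any global maximizer. When $w_m=1$ and $d_m=d$, this is the objective of [13] with penalty weights $\gamma_m\sqrt d$.

### 2.2 Early and late fusion

Early fusion takes $\hat U_*$ to be the top $k$ eigenvectors of $\sum_mA_m$. Late fusion, the aggregate spectral kernel of [13], takes the top $k$ eigenvectors of $\sum_m\hat U_m\hat U_m^T$, where $\hat U_m$ holds those of $A_m$. We label these two methods $\gamma=\infty$ and $\gamma=0$.

## 3. Model and overlap

### 3.1 Layers with perturbed communities

The consensus labels $z_i^{(0)}$ are independent and uniform on $\{1,\dots,k\}$. Independently for each node and layer, $z_i^{(m)}$ equals $z_i^{(0)}$ with probability $\rho_m\in(0,1]$, and is otherwise drawn afresh. Given the labels, distinct nodes $i,j$ are joined in layer $m$, independently, with probability
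$$
\frac{d_m}{n}+\frac{\theta_m\sqrt{d_m}}{n}\Big(k\,\mathbf 1\{z_i^{(m)}=z_j^{(m)}\}-1\Big).
$$
The quantities $M$, $k$, $\rho_m$ and $\theta_m>0$ are fixed, and
$$(\log n)^4\ll d_m\ll n .$$
This is a $k$-community version of the model in [5]. When every $\rho_m=1$, it is the four parameter model of [13] with random labels. The Kesten–Stigum threshold of a single layer is $\theta_m=1$.

Put $\rho_0=1$, $\delta_m=1-\rho_m^2$, $C_{mm}=1$, and $C_{ml}=\rho_m\rho_l$ for $m\ne l$. Define
$$
\kappa=\lambda_{\max}\big[(\theta_m\theta_lC_{ml}^2)_{1\le m,l\le M}\big].
$$
The Kesten–Stigum threshold of the joint problem is $\kappa=1$. For $k=2$ and a common $\rho_m$, it is the information-theoretic threshold of [8, 15].

### 3.2 Characterizing recovery

Let $r=k-1$ and choose $s_1,\dots,s_k\in\mathbb R^r$ with $s_a^Ts_b=k\mathbf 1\{a=b\}-1$. For $0\le m\le M$, let $V_m$ be the $n\times r$ matrix with rows $s_{z_i^{(m)}}^T/\sqrt n$, and let $\mathbf e=\mathbf 1/\sqrt n$. By the law of large numbers, $V_m^TV_l\to C_{ml}I_r$ and $V_m^T\mathbf e\to0$. We measure accuracy by the *overlap*
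$$
\operatorname{ov}(\hat U_*)=\|V_0^T\hat U_*\|_F^2/r .
$$
The span of $\hat U_*$ will asymptotically contain $\mathbf e$. Hence its squared Frobenius $\sin\Theta$ distance from the span of the consensus membership matrix is $r(1-\operatorname{ov})+o_P(1)$. All random limits below are in probability.

## 4. Detectability results

### 4.1 The limiting objective

Let $e_0,\dots,e_M,g_1,\dots,g_M$ be orthonormal vectors in $\mathbb R^{3M+2}$, and put $v_m=\rho_me_0+\sqrt{\delta_m}\,e_m$, so that $v_0=e_0$. Write $E_m=e_m\otimes I_r$, $G_m=g_m\otimes I_r$ and $\bar V_m=v_m\otimes I_r$. For $r$-column frames $Y_1,\dots,Y_M,Y_*$ in $\mathbb R^{3M+2}\otimes\mathbb R^r$, define
$$
\mathcal F=\sum_{m=1}^Mw_m\Big\{\theta_m\|\bar V_m^TY_m\|_F^2+2\operatorname{tr}(G_m^TY_m)+\gamma_m\|Y_*^TY_m\|_F^2\Big\}.\tag{4.1}
$$
Let $\mathcal O$ be the compact set of values of $\|E_0^TY_*\|_F^2/r$ at the maximizers of $\mathcal F$.

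**Theorem 1.** *We have*
$$\max F_n-\sum_mw_m(\sqrt{d_m}+\gamma_m)\to\max\mathcal F.$$
*For any frames satisfying $F_n\ge\max F_n-o_P(1)$, the distance from $\operatorname{ov}(U_*)$ to $\mathcal O$ tends to zero.*

Thus the noise of each layer acts as a linear field, and the fields of different layers are orthogonal. Because the theorem covers near-maximizers, so do the results for (2.1) that follow.

### 4.2 The best possible tuning

For $\eta\in[0,\infty)^M$ and $0\le m\le M$, put
$$
\Psi_m(\eta)=1-v_m^T\Big(I+\sum_{l=1}^M\eta_lv_lv_l^T\Big)^{-1}v_m .
$$
Let $\eta$ be the coordinatewise largest solution of $\eta_m=\theta_m^2\Psi_m(\eta)$, $1\le m\le M$, and put $\omega=\Psi_0(\eta)$. This is the fixed point equation of message passing under a Gaussian prior (see [15, 16]), which suggested the tuning below.

**Theorem 2.** *For every $k\ge2$ the following hold.*

*(i) $\omega>0$ if and only if $\kappa>1$.*

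*(ii) For every fixed choice of $(w_m,\gamma_m)$, $\operatorname{ov}(\hat U_*)\le\omega+o_P(1)$.*

*(iii) If $\kappa>1$ and all $\rho_m<1$, then $\operatorname{ov}(\hat U_*)\to\omega$ for*
$$
w_m=\frac{\eta_m}{\theta_m},\qquad\gamma_m=\frac{\omega(1+\delta_m\eta_m)}{\theta_m\delta_m(\omega+\delta_m\eta_m)}.\tag{4.2}
$$

In particular, co-regularization can succeed when every individual layer is below its own threshold.

### 4.3 The threshold for every weight

Now let the layers be exchangeable, with $\theta_m=\theta$, $d_m=d$, $\rho_m^2=c$, $w_m=1$ and $\gamma_m=\gamma$. Put $\delta=1-c$ and $L=1+(M-1)c$. Then $\kappa=1$ at
$$\theta_*=\{1+(M-1)c^2\}^{-1/2}.$$

Consider the curve $1/y-1/x=\gamma$ in the positive quadrant, read as $y=0$ when $\gamma=\infty$. Let $(x_\gamma,y_\gamma)$ be its point on the ellipse $x^2+(M-1)y^2=M$, and define
$$
\theta_c(\gamma)=\frac{M}{Lx_\gamma+(M-1)\delta y_\gamma}.
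$$
For $\theta>\theta_c(\gamma)$, let $(x,y)$ be the point of the curve on the line $Lx+(M-1)\delta y=M/\theta$, and define
$$
\eta_\gamma=\frac{M-x^2-(M-1)y^2}{Lx^2+(M-1)\delta y^2}>0,\qquad\omega_\gamma=\frac{Mc\,\eta_\gamma}{1+L\eta_\gamma}.\tag{4.3}
$$
For $\theta\le\theta_c(\gamma)$, set $\eta_\gamma=\omega_\gamma=0$.

**Theorem 3.** *Let $\gamma\in[0,\infty]$.*

*(i) For every $k\ge2$, $\operatorname{ov}(\hat U_*)\to0$ if $\theta<\theta_c(\gamma)$. If $\theta>\theta_c(\gamma)$, the overlap exceeds a positive constant with probability tending to one.*

*(ii) If $k=2$, or if $\gamma\in\{0,\infty\}$, then $\operatorname{ov}(\hat U_*)\to\omega_\gamma$.*

*The conclusions for $\gamma=\infty$ also hold for (2.1) with any sequence $\gamma_n\to\infty$.*

The endpoint values $\theta_c(0)=1$ and $\theta_c(\infty)=\sqrt M/L$ agree with classical spiked matrix theory [3]. Between them the threshold has a simple shape.

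**Corollary 1.** *Let $\varphi_\gamma$ and $\varphi_*$ be the polar angles of $(x_\gamma,\sqrt{M-1}\,y_\gamma)$ and $(L,\sqrt{M-1}\,\delta)$. Then*
$$
\theta_c(\gamma)=\frac{\theta_*}{\cos(\varphi_\gamma-\varphi_*)} .
$$
*(i) If $c=1$, then $\theta_c(\gamma)$ is strictly decreasing and equals $\theta_*$ only at $\gamma=\infty$.*

*(ii) If $c<1$, then $\theta_c(\gamma)=\theta_*$ only at $\gamma=Mc/(\theta_*\delta L)$. For each $\theta>\theta_*$, the unique maximizer of $\omega_\gamma$ is*
$$
\gamma_{\rm opt}=\frac{Mc}{\theta(1-c)\{1+(M-1)c\}} .
$$
*(iii) The gain over the better extreme satisfies*
$$
\frac{\min\{\theta_c(0),\theta_c(\infty)\}^2}{\theta_*^2}\le\frac{2\sqrt M}{\sqrt M+1},
$$
*with equality at $c=1/(\sqrt M+1)$.*

Two comments are in order. First, the benefit of co-regularization for exchangeable layers comes entirely from their disagreement. When $c=1$ and $\kappa>1$, the upper bound of Theorem 2 is $1-1/(M\theta^2)$, which early fusion already attains.

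Second, the best penalty weight in the units of [13] is $\gamma_{\rm opt}\sqrt d$, the order of the noise. The weights used in [5, 13] are at least of order $\|A_m\|_2\sim d$. They correspond to $\gamma_n\to\infty$ and therefore reproduce early fusion in our regime.

## 5. A numerical example

Take $M=4$ and $c=1/3$. Early and late fusion both have threshold $1$, while $\theta_*=\sqrt3/2$. At $\theta=1$ both extremes have overlap zero. For $k=2$, evaluating (4.3) gives
$$
\omega_\gamma=\frac23\Big(1-\frac{\sqrt{1+\gamma^2}}{1+\gamma}\Big),
$$
which is positive for every $0<\gamma<\infty$. Its values at $\gamma=\frac14,\frac12,1,2,4$ are $0.117,\ 0.170,\ 0.195,\ 0.170,\ 0.117$. The tuning (4.2) gives $\gamma=1$, so the maximal overlap $(2-\sqrt2)/3$ is attained for every $k$.

## 6. Conclusions and discussion

For exchangeable layers, a suitable intermediate weight strictly improves on the thresholds of early and late fusion exactly when the layer partitions differ. The best weight reaches the joint Kesten–Stigum threshold, and it saves a factor of less than two in squared signal strength.

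The results have several limits. As in [13], they concern global optimizers, and we do not prove that alternating maximization finds one. We measure the estimated subspace and do not analyze the subsequent $k$-means step. The optimal weights depend on the model parameters. Finally, for $k\ge3$ we have the threshold at every weight, but above it we have the exact overlap only at $0$, $\gamma_{\rm opt}$ and $\infty$. We conjecture that (4.3) holds for all $k$.

## Appendix: Proofs

### Proof of Theorem 1

Condition on the labels and put $W_m=(A_m-\mathbb EA_m)/\sqrt{d_m}$. In spectral norm,
$$
A_m/\sqrt{d_m}=\sqrt{d_m}\,\mathbf e\mathbf e^T+\theta_mV_mV_m^T+W_m+o(1).
$$
The entries of $W_m$ above the diagonal are independent and bounded by $d_m^{-1/2}$. Their variances are $(1+o(1))/n$ uniformly.

We use the sharp matrix concentration theorem of [4, Section 2.3], combined with Lehner's formula [10] in the form given in [2, (1.6)].

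**Proposition 1.** *Let $X=X_0+\tilde X$ be a symmetric $N\times N$ matrix. Suppose $X_0$ is deterministic and $\tilde X$ is a sum of independent centered symmetric matrices of norm at most $R$. Put $\sigma^2=\|\mathbb E\tilde X^2\|_2$, and let $v^2$ be the spectral norm of the covariance matrix of the entries of $X$. For a universal constant $K$, with probability at least $1-2Ne^{-t}$,*
$$
\begin{aligned}
\lambda_{\max}(X)\le{}&\inf_{S\succ0}\lambda_{\max}\big(X_0+S^{-1}+\mathbb E[\tilde XS\tilde X]\big)\\
&+K\big\{\sqrt{v\sigma}(\log N)^{3/4}+v\sqrt t+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big\}.
\end{aligned}
$$

In our applications $N=O(n)$, $\sigma=O(1)$, $v=O(n^{-1/2})$ and $R=o((\log n)^{-2})$. With $t=2\log n$, the error term is $o(1)$. Taking $X=\pm W_m$ and $S=I$ gives $\|W_m\|_2\le2+o_P(1)$.

The rest of the proof has four steps.

**Step 1: removing the constant vector.** Apart from the terms $w_m\sqrt{d_m}\|U_m^T\mathbf e\|^2$, the objective is bounded and Lipschitz with $O_P(1)$ constants. A near-maximizer therefore has $\|U_m^T\mathbf e\|\to1$. After a change of basis, and an $o_P(1)$ perturbation that only increases the large terms, we may assume $U_m=[\mathbf e,U_m']$.

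Now $U_*$ nearly maximizes $\operatorname{tr}U^T(\Gamma\mathbf e\mathbf e^T+B)U$, where $\Gamma=\sum w_m\gamma_m$ and $B=\sum w_m\gamma_mU_m'U_m'^T$. Since $\operatorname{tr}B=r\Gamma$, the $k$th eigenvalue of $B$ is at most $r\Gamma/k$. So the top eigenvalue of $\Gamma\mathbf e\mathbf e^T+B$, which belongs to $\mathbf e$, exceeds its $(k+1)$th by at least $\Gamma/k$. Hence we may also assume $U_*=[\mathbf e,U_*']$.

For such frames, dropping primes, the centered objective is
$$
\sum_mw_m\big\{\theta_m\|V_m^TU_m\|_F^2+\operatorname{tr}(U_m^TW_mU_m)+\gamma_m\|U_*^TU_m\|_F^2\big\}+o_P(1).\tag{A.1}
$$

**Step 2: an upper bound on the noise.** Let $\Pi$ project onto the span of $\mathbf e,V_0,\dots,V_M$. Let $D_m$ project $\mathbb R^{Mr}$ onto its $m$th block, and put $D=\sum w_mD_m$. For fixed $B\succ0$ and $\epsilon>0$, apply Proposition 1 with
$$
\tilde X=\sum_mw_mD_m\otimes W_m,\qquad X_0=-B\otimes(I-\Pi)-\sum_mw_m^2D_mB^{-1}D_m\otimes I,
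$$
and $S=B^{-1}\otimes(I-\Pi)+\epsilon^{-1}I\otimes\Pi$.

Since $\Pi$ has bounded rank, $\|\mathbb EW_m\Pi W_m\|_2=O(1/n)$. Also $\mathbb EW_m^2=I+o(1)$. Thus
$$X_0+S^{-1}+\mathbb E[\tilde XS\tilde X]=\epsilon I\otimes\Pi+o(1).$$
As $\epsilon$ is arbitrary, $\lambda_{\max}(X)\le o_P(1)$. Testing $X$ on the vectorization of $U=[U_1,\dots,U_M]$ gives, uniformly over frames,
$$
\sum_mw_m\operatorname{tr}(U_m^TW_mU_m)\le\operatorname{tr}\big(BU^T(I-\Pi)U\big)+\operatorname{tr}(B^{-1}D^2)+o_P(1).
$$

The infimum of the two traces over $B$ is $2\|(I-\Pi)UD\|_\Sigma$. The matrix $U^T(I-\Pi)U$ ranges over a compact set, so finitely many choices of $B$ approximate this infimum uniformly. By polar decomposition, there is a frame $[\tilde G_1,\dots,\tilde G_M]$, depending on $U$ and orthogonal to the range of $\Pi$, such that
$$
\sum_mw_m\operatorname{tr}(U_m^TW_mU_m)\le2\sum_mw_m\operatorname{tr}(\tilde G_m^TU_m)+o_P(1).\tag{A.2}
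$$

**Step 3: a matching construction.** Let $\xi,\xi'$ be deterministic vectors with entries $O(n^{-1/2})$. We claim that
$$
\xi^TW_{m_1}\cdots W_{m_t}\xi'=\mathrm{NC}(m_1,\dots,m_t)\,\xi^T\xi'+o_P(1),\tag{A.3}
$$
where $\mathrm{NC}$ counts the noncrossing pairings that pair equal letters.

Expand the expectation over walks. Every (edge, layer) pair that is used must be used at least twice. A walk with $b$ such pairs has at most $b+1$ vertices and weight $O(n^{-1-b}(\min_m d_m)^{b-t/2})$. So only walks with $b=t/2$ and $b+1$ vertices survive. These are closed walks traversing a tree twice, and they give the stated term. In the second moment the prefactor is $n^{-2}$. Intersecting pairs of walks contribute $O(1/n)$ and disjoint pairs factorize, which proves (A.3).

Fix a configuration $\mathbf Y=[Y_1,\dots,Y_M,Y_*]$ for (4.1), with Gram matrix $Q$. Write $\mathbf Y=\Xi_0+\sum G_mX_m$, where $X_m=G_m^T\mathbf Y$. Let $\mathcal D$ be the orthogonal complement of the $G_m$, enlarged by $(M+1)r$ new dimensions. For $0<\epsilon<1$, define the positive map
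$$
\Phi(B)=(1-\epsilon)^2\sum_mX_m^TB_{mm}X_m .
$$
Since $Q_{mm}=I$, we have $\Phi(Q)\preceq(1-\epsilon)^2Q$. Add to $\Xi_0$ a component in the new dimensions so that the result $\Xi$ satisfies $Q=\Xi^T\Xi+\Phi(Q)$. Iterating gives $Q=\sum_{t\ge0}\Phi^t(\Xi^T\Xi)$.

Consider the Fock space $\mathcal D\otimes\ell^2(\text{words in }1,\dots,M)$, with $\mathcal D$ placed at the empty word. Let $\ell_m$ prepend the letter $m$, so that $\ell_m^*\ell_l=\mathbf 1\{m=l\}I$. Set
$$
\mathbf U^{0}=\Xi,\qquad\mathbf U^{t+1}=(1-\epsilon)\sum_m\ell_m\mathbf U_m^{t}X_m,\qquad\mathbf U=\sum_{t\ge0}\mathbf U^t ,
$$
where the subscript $m$ selects the $m$th block of columns. The summands are orthogonal and have Gram matrices $\Phi^t(\Xi^T\Xi)$. Hence $\mathbf U$ has Gram matrix $Q$. Moreover $\bar V_m^T\mathbf U=\bar V_m^T\mathbf Y$ and $\ell_m^*\mathbf U=(1-\epsilon)\mathbf U_mX_m$. With $S_m=\ell_m+\ell_m^*$, it follows that
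$$
\operatorname{tr}(\mathbf U_m^TS_m\mathbf U_m)=2(1-\epsilon)\operatorname{tr}(G_m^TY_m).
$$

It remains to transfer $\mathbf U$ to $\mathbb R^n$. Embed $\mathcal D$ by sending $E_0$ to $V_0$, and $E_m$ to $(V_m-\rho_mV_0)/\sqrt{\delta_m}$ when $\delta_m>0$. Send the remaining basis vectors to independent random sign vectors divided by $\sqrt n$, and condition on them. This embedding is asymptotically isometric and asymptotically orthogonal to $\mathbf e$, and it sends $\bar V_m$ to $V_m$.

The vectors $S_{m_1}\cdots S_{m_t}\xi$ with $\xi\in\mathcal D$ span a dense subspace. Their inner products are given by the main term of (A.3), by the standard moment formula [12]. Approximate $\mathbf U$ within $\epsilon$ by finite combinations of these vectors, and replace each $S_m$ by $W_m$. Then project off $\mathbf e$ and orthonormalize each block. By (A.3), the resulting value of (A.1) is $\mathcal F(\mathbf Y)+O(\epsilon)+o_P(1)$. Thus the centered maximum is at least $\max\mathcal F-o_P(1)$.

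**Step 4: conclusion.** Take near-maximizers, and pass to a subsequence along which all the $o_P(1)$ terms vanish almost surely. Every limit point of the Gram matrix of $(V_m,\tilde G_m,U_m,U_*)$ is the Gram matrix of $(\bar V_m,G_m,Y_m,Y_*)$ for some configuration in (4.1). By (A.2) and Step 3, that configuration maximizes $\mathcal F$. Its overlap is the limit of $\operatorname{ov}(U_*)$. Both assertions follow. ∎

### Two lemmas on the limiting objective

**Lemma 1.** *At a maximizer of $\mathcal F$, put $a_m=\theta_m\bar V_m^TY_m$, $H_m=G_m+\bar V_ma_m$, $H=[H_1,\dots,H_M]$ and $Y=[Y_1,\dots,Y_M]$. Then the columns of $Y$ and $Y_*$ lie in the range of $H$.*

*If $w_m=1$ and $\gamma_m=\gamma$, then $Y=H\chi$, where*
$$\chi\succ0,\qquad(\chi^2)_{mm}\preceq I,\qquad\chi^{-1}=T-\gamma\Omega,$$
*with $T$ symmetric and block diagonal and $\Omega$ an orthogonal projector.*

*Proof.* Apply an orthogonal matrix $O$ to all the frames. The penalty is unchanged, and
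$$
\theta_m\|\bar V_m^TOY_m\|_F^2\ge2\operatorname{tr}(a_m^T\bar V_m^TOY_m)-\|a_m\|_F^2/\theta_m,
$$
with equality at $O=I$. So $O=I$ maximizes $\operatorname{tr}(OYDH^T)$, which means that $YDH^T$ is symmetric positive semidefinite.

Since $H^TH\succeq I$, the range of $YDH^T$ is that of $Y$. By symmetry it lies in the range of $H$. The frame $Y_*$ spans a top eigenspace of $\sum w_m\gamma_mY_mY_m^T$, which has rank at least $r$. Hence $Y_*$ lies in the range of $Y$.

In the special case, write $Y=H\chi$. Then $H\chi H^T\succeq0$, so $\chi$ is symmetric positive semidefinite. Also $I=(\chi H^TH\chi)_{mm}\succeq(\chi^2)_{mm}$. Stationarity in $Y_m$ gives $H_m+\gamma Y_*Y_*^TY_m=Y_mT_m$ with $T_m$ symmetric. The singular value decomposition of $Y$ gives $Y_*Y_*^TY=Y\Omega$ for a projector $\Omega$. Thus $H=H\chi(T-\gamma\Omega)$, and $H$ is injective. ∎

We next split one layer into vector problems, dropping the index $m$ from the parameters. Rotate the columns of $Y_*$ and $Y_m$ so that $Y_*^TY_m$ is diagonal, and rotate $G_m$ along with $Y_m$. Call the resulting columns $u_i$, $u_i'$ and $g_i'$. The $m$th bracket of (4.1) is then
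$$
\sum_{i=1}^r\big\{\theta\|\bar V_m^Tu_i'\|^2+2g_i'^Tu_i'+\gamma(u_i^Tu_i')^2\big\}.\tag{A.4}
$$

For $\alpha,\beta>0$, define
$$
P(\tau)=\frac{\tau-\theta}{\theta}\Big(\frac\tau\gamma-1-\frac1{\beta\tau}\Big),\qquad\psi(\tau)=\tau+\frac1\tau-\alpha P(\tau).
$$
Let $\tau_0\ge\theta$ be the largest root of $P$. On $[\tau_0,\infty)$, the function $P$ increases from $0$ to $\infty$. Expanding $\psi$ gives the identity
$$
\psi(\tau)-\psi(\tau_*)=\psi'(\tau_*)(\tau-\tau_*)-(\tau-\tau_*)^2\Big\{\frac{\alpha}{\theta\gamma}-\frac{1-\alpha/\beta}{\tau\tau_*^2}\Big\}.\tag{A.5}
$$

**Lemma 2.** *Suppose $\tau_*$ is the unique maximizer of $\psi$ on $[\tau_0,\infty)$. Then (A.4) is at most*
$$
r\psi(\tau_*)+\alpha\|\bar V_m^TY_*\|_F^2+\beta\|G_m^TY_*\|_F^2,
$$
*and equality forces $\|\bar V_m^TY_*\|_F^2=rP(\tau_*)$.*

*For $r=1$, equality holds if $(v_m^TY_*)^2=P(\tau_*)>0$ and $(\tau_*I-\theta v_mv_m^T-\gamma Y_*Y_*^T)Y_m=g_m$.*

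*Proof.* Consider one summand, with vectors $u,u',g'$, and put $p=\|\bar V_m^Tu\|^2$. Take $\tau>\tau_0$ with $P(\tau)\ge p$. Then
$$
u^T(\tau I-\theta\bar V_m\bar V_m^T)^{-1}u=\frac1\tau+\frac{\theta p}{\tau(\tau-\theta)}\le\frac1\gamma-\frac1{\beta\tau^2}.
$$
Hence $K=\tau I-\theta\bar V_m\bar V_m^T-\gamma uu^T$ is positive definite. Since $\bar V_m^Tg'=0$, the Sherman–Morrison formula gives
$$g'^TK^{-1}g'\le1/\tau+\beta(g'^Tu)^2,$$
with equality when $P(\tau)=p$.

We also have $2g'^Tu'\le u'^TKu'+g'^TK^{-1}g'$, with equality when $Ku'=g'$. So the summand is at most $\tau+1/\tau+\beta\|G_m^Tu\|^2$. Letting $\tau$ decrease to the solution of $P(\tau)=p$ turns this bound into $\psi(\tau)+\alpha p+\beta\|G_m^Tu\|^2$. Summing over $i$ proves the lemma. ∎

### Proof of Theorem 2

**(i)** The map $\eta\mapsto(\theta_m^2\Psi_m(\eta))_m$ is continuous, monotone and bounded. It therefore has a largest fixed point, which dominates every subsolution. With $B=\sum\eta_lv_lv_l^T$,
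$$
\Psi_m(\eta)=\sum_lC_{ml}^2\eta_l-v_m^TB(I+B)^{-1}Bv_m .
$$
The subtracted term is $O(\|\eta\|^2)$, and it is positive if $\eta\ne0$. The positive matrix $(\theta_m^2C_{ml}^2)$ has Perron eigenvalue $\kappa$.

If $\kappa\le1$, pairing the fixed point equation with the left Perron vector forces $\eta=0$. If $\kappa>1$, a small multiple of the right Perron vector is a subsolution. In that case all $\eta_m>0$, and $\omega>0$.

**(ii)** Take a maximizer of $\mathcal F$ and use the notation of Lemma 1. For $\xi$ in the span of the $E_m$, the ridge regression identity gives
$$
\min_b\|\xi-Hb\|^2=\xi^T\Big(I+\sum_m\bar V_ma_ma_m^T\bar V_m^T\Big)^{-1}\xi.\tag{A.6}
$$
Let $\eta_m'=\|a_m\|_2^2$, and let $\Pi_H$ project onto the range of $H$. By (A.6), $\|\Pi_H\bar V_m\|_2^2\le\Psi_m(\eta')$ for $0\le m\le M$. Lemma 1 then gives
$$
\eta_m'=\theta_m^2\|\bar V_m^TY_m\|_2^2\le\theta_m^2\Psi_m(\eta').
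$$
Thus $\eta'$ is a subsolution, so $\eta'\le\eta$. Consequently $\|E_0^TY_*\|_F^2\le r\Psi_0(\eta')\le r\omega$, and Theorem 1 applies.

**(iii)** We construct a configuration and certify it with Lemma 2. Put
$$
\zeta_m=\delta_m\eta_m,\quad\nu_m=\frac{\sqrt{\eta_m}}{\theta_m},\quad J=\sum_m\frac{\rho_m^2\eta_m}{1+\zeta_m},\quad f_m=\eta_mv_m+\sqrt{\eta_m}\,g_m .
$$
The projections of $v_0$ and $v_m$ onto the span of the $f_l$ are
$$
\hat v_0=\frac1{1+J}\sum_l\frac{\rho_lf_l}{1+\zeta_l},\qquad\hat v_m=\frac{\delta_mf_m+\rho_m\hat v_0}{1+\zeta_m},
$$
as one checks by taking inner products with each $f_l$. By (A.6), $\|\hat v_0\|^2=\omega$ and $\|\hat v_m\|^2=\nu_m^2$. Taking inner products with $v_0$ and $v_m$, and dropping the index on scalars, we get
$$
\omega=\frac J{1+J},\qquad\pi:=\hat v_0^Tv_m=\hat v_0^T\hat v_m=\frac{\rho(\omega+\zeta)}{1+\zeta},\qquad\nu^2=\frac{\zeta+\rho\pi}{1+\zeta}.\tag{A.7}
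$$

Let $u=\hat v_0/\sqrt\omega$ and $u_m=\hat v_m/\nu_m$. In layer $m$ choose
$$
\tau_*=\frac{1+\zeta}{\theta\delta},\qquad\alpha=\frac{\theta\omega}{\omega+\zeta},\qquad\beta=\frac Jw .
$$
By (4.2), $\theta\gamma/\alpha=\tau_*$. From (A.7),
$$
\frac{\tau_*-\theta}\theta=\frac{\rho\pi}\zeta,\qquad\frac{\tau_*}\gamma-1-\frac1{\beta\tau_*}=\frac{\zeta\pi}{\rho\omega}.
$$
Both quantities are positive. So $\tau_*>\tau_0$ and $P(\tau_*)=\pi^2/\omega=(v_m^Tu)^2$.

Put $s=\theta/\tau_*=\zeta/\{\nu^2(1+\zeta)\}$. Then
$$
\alpha P'(\tau_*)=s\nu^2+(1-s)+\frac{s\rho^2(1-\omega)}{(1+\zeta)^2},\qquad\frac1{\tau_*^2}=\frac{s\delta}{1+\zeta}.
$$
These add up to one, because (A.7) gives
$$1-\nu^2=\frac{\delta}{1+\zeta}+\frac{\rho^2(1-\omega)}{(1+\zeta)^2}.$$
Hence $\psi'(\tau_*)=0$. For $\tau\ge\tau_0$ we have $\tau\tau_*\ge\theta\tau_*>1$, so the braces in (A.5) are positive. Thus $\tau_*$ is the unique maximizer of $\psi$.

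Since $\gamma\pi/\omega=\rho/(\theta\delta)$, we also have
$$
(\tau_*I-\theta v_mv_m^T-\gamma uu^T)u_m=\frac{f_m-\eta v_m}{\theta\nu}=g_m.
$$
So $(u,u_m)$ gives equality in Lemma 2.

Summing Lemma 2 over the layers yields
$$
\mathcal F\le r\sum_mw_m\psi_m(\tau_{*m})+\operatorname{tr}Y_*^T(\mathcal Q\otimes I_r)Y_*,\qquad\mathcal Q=\sum_mw_m\alpha_mv_mv_m^T+J\sum_mg_mg_m^T .
$$
Let $\bar u$ be the component of $u$ in the span of the $e_m$. The identity $w_m\alpha_m\pi_m=\omega\rho_m\eta_m/(1+\zeta_m)$ gives $\mathcal Q\bar u=J\bar u$. In the basis $e_0,\dots,e_M$, the first sum in $\mathcal Q$ is nonnegative and irreducible, and $\bar u$ is positive. By Perron–Frobenius, $J$ is its simple top eigenvalue.

Therefore $\mathcal Q\preceq JI$ and $\mathcal Qu=Ju$. It follows that $Y_*=u\otimes I_r$ and $Y_m=u_m\otimes I_r$ maximize $\mathcal F$, and that every maximizer gives equality in all of these bounds.

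At any maximizer, the component of $Y_*$ in the span of the $E_m$ must then be $\bar u\otimes B$ for some $r\times r$ matrix $B$. The equality condition of Lemma 2 forces $\|B\|_F^2=r$. Hence $\mathcal O=\{(e_0^Tu)^2\}=\{\omega\}$. ∎

### Proof of Theorem 3

We first record a concavity property.

**Lemma 3.** *For $b\ge0$ and $0\le\delta\le1$, let*
$$
\mathsf N(A,B,t)=1+A+B+2b\sqrt{AB}+2\sqrt{Bt(1+\delta A)}.
$$
*Then $\sqrt{\mathsf N}$ is jointly concave on $[0,\infty)^3$.*

*Proof.* By continuity it suffices to differentiate along a line in the open orthant. Let $p,q,\tau$ be the logarithmic derivatives of $1+\delta A$, $B$ and $t$, and let $S$ be the last term of $\mathsf N$. The other terms are concave, so
$$
\ddot{\mathsf N}\le\ddot S=\tfrac14S\{4pq-(p+q-\tau)^2\}.
$$
The right side is symmetric in $p,q,\tau$. It is therefore at most $S\min(pq,p\tau,q\tau)$.

If $\ddot{\mathsf N}\le0$, there is nothing to prove. Otherwise $p,q,\tau$ have a common sign, which we may take to be positive. Put $\mu=\min(p,q)$, so that $\ddot{\mathsf N}\le S\mu\tau$. Since $\dot A/A\ge\dot A/(1+A)\ge p$, differentiating term by term gives $\dot{\mathsf N}\ge\mu\mathsf N+S\tau/2$. Hence
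$$\dot{\mathsf N}^2\ge2\mu\mathsf NS\tau\ge2\mathsf N\ddot{\mathsf N},$$
which is the required inequality. ∎

Steps 1–4 treat $0<\gamma<\infty$. We write $\mathcal F_r$ for (4.1) to show the number of columns.

**Step 1: a quadratic problem.** Maximize
$$
\mathcal R(\mathbf u)=\sum_m\{\theta(v_m^Tu_m)^2+2g_m^Tu_m\}+\frac\gamma M\Big\|\sum_mu_m\Big\|^2=\mathbf u^T\mathcal K\mathbf u+2\mathbf g^T\mathbf u
$$
over $\mathbf u=(u_1,\dots,u_M)$ with $\|\mathbf u\|^2=M$. We use the standard trust region certificate [11].

Take $(x,y)$ as in (4.3) if $\theta>\theta_c(\gamma)$, and $(x,y)=(x_\gamma,y_\gamma)$ otherwise. Put $\tau=1/y$ and
$$
\chi=\Big(\tau I-\frac\gamma M\mathbf 1\mathbf 1^T\Big)^{-1}=yI+\frac{x-y}M\mathbf 1\mathbf 1^T .
$$
The positive matrix $(\chi_{ml}C_{ml})$ has constant row sum $\{Lx+(M-1)\delta y\}/M$. This is at most $1/\theta$, with equality when $\eta_\gamma>0$. By a Schur complement, $\tau I-\mathcal K\succeq0$. By Perron–Frobenius, its kernel is contained in the line through $(\sum_l\chi_{ml}v_l)_m$.

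Set
$$
u_m=\sum_l\chi_{ml}\big(g_l\pm\sqrt{\eta_\gamma}\,v_l\big).
$$
By (4.3) each $u_m$ is a unit vector, and $\theta v_m^Tu_m=\pm\sqrt{\eta_\gamma}$. Hence $(\tau I-\mathcal K)\mathbf u=\mathbf g$. For any feasible $\mathbf u'$,
$$
\mathcal R(\mathbf u')-\mathcal R(\mathbf u)=-(\mathbf u'-\mathbf u)^T(\tau I-\mathcal K)(\mathbf u'-\mathbf u).
$$
The description of the kernel and the norm constraint show that the displayed vectors are the only maximizers.

Let $u$ be the normalization of $\sum u_m=x\sum_l(g_l\pm\sqrt{\eta_\gamma}v_l)$. Then $(e_0^Tu)^2=\omega_\gamma$. Since $u^Tu_m$ does not depend on $m$, we have $\mathcal F_1(u_1,\dots,u_M,u)=\max\mathcal R$. Tensoring with $I_r$ gives
$$
\max\mathcal F_r\ge r\max\mathcal R.\tag{A.8}
$$

**Step 2: symmetrization.** Take a maximizer of $\mathcal F_r$ and put $s=\|E_0^TY_*\|_F$. Assume that $r=1$ or $s=0$. We show that $s^2=\omega_\gamma$.

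For a summand of (A.4), put
$$a=\theta\bar V_m^Tu_i',\qquad h=\gamma u_i^Tu_i',\qquad t=\|E_m^Tu_i\|^2+\|G_m^Tu_i\|^2.$$
The summand equals
$$
2u_i'^T(\bar V_ma+g_i'+hu_i)-\|a\|^2/\theta-h^2/\gamma .
$$
By Cauchy–Schwarz it is at most $\Lambda(\|a\|^2,h^2,t)$, where $\Lambda=2\sqrt{\mathsf N}-A/\theta-B/\gamma$ and $b=s\sqrt c$.

The average of $t$ over the $Mr$ summands is at most $\bar t=(1-s^2)/M$. Let $\bar a^2$ and $\bar h^2$ be the averages of $\|a\|^2$ and $h^2$, with $\bar a,\bar h\ge0$. Lemma 3 and monotonicity in $t$ give
$$\max\mathcal F_r\le Mr\,\Lambda(\bar a^2,\bar h^2,\bar t).$$

Now define the unit vectors
$$
\tilde u=se_0+\sqrt{\bar t}\sum_m\frac{\bar a\sqrt\delta\,e_m+g_m}{\sqrt{1+\delta\bar a^2}},\qquad\tilde u_m=\frac{\bar av_m+g_m+\bar h\tilde u}{\sqrt{\mathsf N(\bar a^2,\bar h^2,\bar t)}} .
$$
The inequality $\theta z^2\ge2\bar az-\bar a^2/\theta$, and its analogue for $\gamma$, show that these vectors have $\mathcal F_1\ge M\Lambda(\bar a^2,\bar h^2,\bar t)$. Since $\tilde u^T\tilde u_m$ does not depend on $m$, they also have $\mathcal F_1\le\mathcal R(\tilde{\mathbf u})$, with equality only if $\tilde u$ is parallel to $\sum\tilde u_m$.

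By (A.8), all these inequalities are equalities. Step 1 then gives $s^2=\omega_\gamma$.

For $k=2$ this proves $\mathcal O=\{\omega_\gamma\}$. For general $k$ and $\theta>\theta_c(\gamma)$, it rules out $s=0$. By compactness $\min\mathcal O>0$, which proves recovery above the threshold.

**Step 3: $\theta<\theta_c(\gamma)$ and $\delta x_\gamma\le Ly_\gamma$.** Take a maximizer and the matrix $\chi$ of Lemma 1. For a unit vector $b=(b_m)\in\mathbb R^{Mr}$ and $0\le j<M$, put
$$
b^{(j)}=(e^{2\pi\mathrm ijm/M}b_m)_m,\qquad\xi_j=b^{(j)*}\chi\,b^{(j)} .
$$
Averaging a quadratic form over $j$ retains only its diagonal blocks. Hence
$$
\sum_j\xi_j^2\le\sum_j\|\chi b^{(j)}\|^2=M\sum_mb_m^T(\chi^2)_{mm}b_m\le M.\tag{A.9}
$$

First let $b$ be a top eigenvector of $\chi$. Then $1/\xi_0\ge b^TTb-\gamma$, while
$$1/\xi_j\le b^{(j)*}\chi^{-1}b^{(j)}\le b^TTb.$$
By (A.9), $\xi_0^2+(M-1)(\gamma+1/\xi_0)^{-2}\le M$. The left side increases with $\xi_0$, so $\chi\preceq x_\gamma I$.

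Next let $\chi^C$ have blocks $C_{ml}\chi_{ml}$. For any unit vector $b$, (A.9) gives
$$
b^T\chi^Cb=\frac{L\xi_0+\delta\sum_{j\ge1}\xi_j}M\le\frac{L\xi_0+\delta\sqrt{(M-1)(M-\xi_0^2)}}M .
$$
The right side is concave in $\xi_0$, and its derivative at $x_\gamma$ is $(L-\delta x_\gamma/y_\gamma)/M\ge0$. Since $\xi_0\le x_\gamma$, we obtain $\chi^C\preceq\theta_c(\gamma)^{-1}I$.

Finally, $Y=H\chi$ implies that $a=[a_1,\dots,a_M]$ satisfies $a=\theta a\chi^C$. Hence $a=0$. By Lemma 1, $Y_*$ lies in the span of the $G_m$, so $\mathcal O=\{0\}$.

**Step 4: $\theta<\theta_c(\gamma)$ and $\delta x_\gamma>Ly_\gamma$.** Write $(x,y)=(x_\gamma,y_\gamma)$ and take
$$\tau_*=1/y,\qquad\beta=x-y,\qquad\alpha=\beta/L.$$
The second factor of $P$ vanishes at $\tau_*$, and $1/\theta>1/\theta_c(\gamma)>y$. So $\tau_*=\tau_0$. Using $1-y^2=(x^2-y^2)/M$, we find
$$
\psi'(\tau_*)=\frac{x+y}L\Big(\frac1{\theta_c(\gamma)}-\frac1\theta\Big)<0,\qquad\frac\alpha{\theta\gamma}=\frac{xy}{\theta L}>y^3 .
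$$
By (A.5), $\tau_*$ is the unique maximizer of $\psi$ on $[\tau_0,\infty)$.

The matrix $\sum v_mv_m^T$ has top eigenvalue $L$. Summing Lemma 2 over the layers therefore gives
$$
\mathcal F_r\le r\{M(y+1/y)+x-y\}=r\{2x+2(M-1)y+\gamma x^2\}=r\max\mathcal R .
$$
By (A.8), equality holds at every maximizer. This forces $\bar V_m^TY_*=0$ for all $m$. It also forces the component of $Y_*$ in the span of the $E_m$ to lie in the range of $\sum\bar V_m\bar V_m^T$. That component is therefore zero, and $\mathcal O=\{0\}$.

**Step 5: the endpoints.** Early fusion maximizes (2.1) with all frames equal. Steps 2 and 3 of the proof of Theorem 1 preserve equality of frames, so the limit is (4.1) with all frames equal.

Let $p$ be the squared length of a column's component in the span of the $E_m$. Apart from a constant, that column contributes at most $\theta Lp+2\sqrt{M(1-p)}$. Equality requires the component to lie in the range of $\sum\bar V_m$. The optimum is $p=(1-M/(\theta L)^2)_+$, and all columns can attain it together. The overlap is $Mcp/L=\omega_\infty$.

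Suppose next that $\gamma_n\to\infty$. Comparison with a common frame containing $\mathbf e$ shows that all the maximizing subspaces are within $o_P(1)$ of one subspace containing $\mathbf e$. Replacing them by that subspace increases the unbounded terms and changes the others by $o_P(1)$. It is thus a near-maximizer for early fusion, and the overlap again tends to $\omega_\infty$.

For late fusion, apply the proof of Theorem 1 to the $U_m$ without a penalty. The eigenvalue gap argument in its first step still applies to $U_*$. In the limit each $Y_m$ maximizes its own two terms, and $Y_*$ spans a top eigenspace of $\sum Y_mY_m^T$. Maximizing column by column gives
$$
Y_m=\sqrt p\,\bar V_mO_m+\sqrt{1-p}\,G_m,\qquad p=(1-\theta^{-2})_+,
$$
with $O_m$ orthogonal.

If $p=0$, the overlap is zero. Otherwise the frames $Y_mO_m^T$ have mutual inner products $cpI_r$, so $Y_*$ spans the range of their sum. The overlap is then $Mcp/\{1+(M-1)cp\}=\omega_0$. ∎

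### Proof of Corollary 1

The two vectors in the statement have lengths $\sqrt M$ and $\sqrt M/\theta_*$, and their inner product is $M/\theta_c(\gamma)$. This gives the cosine formula.

As $\gamma$ increases from $0$ to $\infty$, the angle $\varphi_\gamma$ decreases strictly from $\varphi_0=\arccos M^{-1/2}$ to $0$. It equals $\varphi_*$ exactly when $(x_\gamma,y_\gamma)=\theta_*(L,\delta)$. Since $1/\delta-1/L=Mc/(\delta L)$, this proves (i) and the first assertion of (ii).

For $\theta>\theta_c(\gamma)$, (4.3) says that $x^2(1+L\eta_\gamma)+(M-1)y^2(1+\delta\eta_\gamma)=M$. Applying Cauchy–Schwarz to $Lx+(M-1)\delta y=M/\theta$ gives
$$
\frac M{\theta^2}\le\frac{L^2}{1+L\eta_\gamma}+\frac{(M-1)\delta^2}{1+\delta\eta_\gamma}.
$$
The right side decreases in $\eta_\gamma$. Equality holds exactly when $x=\theta L/(1+L\eta_\gamma)$ and $y=\theta\delta/(1+\delta\eta_\gamma)$, which forces $\gamma=\gamma_{\rm opt}$. Conversely, for $\theta>\theta_*$ the case of equality has a positive root, and these formulas then give the point $(x,y)$ belonging to $\gamma_{\rm opt}$. This proves (ii). The case of equality is also the fixed point equation of Section 4.2, and substituting its root in (4.2) gives $\gamma_m=\gamma_{\rm opt}$.

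Finally, $\varphi_*$ lies within $\varphi_0/2$ of an endpoint of $[0,\varphi_0]$, and $\cos^2(\varphi_0/2)=(1+M^{-1/2})/2$. Equality in (iii) holds when the two endpoint thresholds coincide, that is, when $L=\sqrt M$. ∎
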